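# The Limits of LP Decoding, Without Nets

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dwork, McSherry and Talwar proved that LP decoding of a random $m\times n$ Gaussian code, with $m=O(n)$, has a sharp threshold $\rho^*\approx 0.239$. Below the threshold, the decoder withstands a $\rho$ fraction of arbitrary errors together with small errors everywhere else. Above it, the decoder can be defeated.

We give a one-page elementary proof of their recovery theorem, with explicit constants. The inequality behind the theorem need only be checked at the vertices of the polytope $\{z:\|Az\|_1\le 1\}$. The direction of a vertex is determined by $n-1$ rows of $A$, and the remaining rows are independent of these. One scalar Chernoff bound and one union bound then finish the proof. It uses no nets, order statistics, isoperimetry, comparison inequalities or singular value estimates. We also prove that the threshold is sharp, in the strong sense that above it the adversary can dictate the decoder's output.

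**Keywords:** LP Decoding, Robust Regression, Privacy, Random Polytopes

## 1. INTRODUCTION

Two problems lead to the same linear program. In error correction over the reals, as studied by Candès and Tao [1], a message $x\in\mathbb R^n$ is sent as $Ax\in\mathbb R^m$ and arrives with errors. In the reconstruction attacks of Dinur and Nissim [2], $x$ is a database, the rows of $A$ are queries, and the errors are added deliberately to protect privacy. In both cases one estimates $x$ by finding the codeword nearest to the received vector in the $\ell_1$ norm.

Dwork, McSherry and Talwar [3] determined the fraction of arbitrary errors that this procedure tolerates when $A$ is Gaussian. Their proof has two substantial parts. For a fixed $z$, it controls the sum of the largest entries of $Az$, using Gaussian isoperimetry and a comparison of mean and median. It then passes to all $z$ by expanding each vector as an infinite series of net points.

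We replace both parts, and reuse the second replacement for the converse.

1. For a fixed $z$, we charge the adversary a fixed price for each corrupted coordinate. The coordinates decouple, leaving a sum of independent variables whose mean exhibits $\rho^*$ (Section 3.1).

2. To pass to all $z$, we check only the directions orthogonal to $n-1$ rows of $A$. This reduction is exact, so there is no approximation error to control. Since the Euclidean norm is convex, the same step also handles the small errors (Section 3.2).

3. Above $\rho^*$, a few lines show that decoding fails (Section 3.5). The reduction in item 2 further shows that the adversary can turn any message into any other (Section 4).

The proof of the main theorem, Theorem 1 of [3], occupies Sections 3.1–3.3. It relies on none of the works cited below.

**Related Work.** Wang, Xu and Tang [13] extend the argument of [3] to $\ell_p$ decoding. Karmalkar and Price [5] give a simple analysis that also covers sparse messages, records the closed form of $\rho^*$, and bounds the reconstruction error by the average of the small errors. Both papers combine estimates for order statistics with a net expansion. We recover the average-error bound of [5]. With $\varepsilon=\rho^*-\rho$, our ratio $m/n$ is $O(\varepsilon^{-2}\log(1/\varepsilon))$. This is better than the order $\varepsilon^{-3}$ reported in [3], and a logarithm worse than the ratio stated in [5].

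Another route goes through Gordon's escape theorem [4] and a Gaussian width computation. Stojnic [12] takes it for exact recovery. Xu, Wang, Cai and Tang [14] add a bound on the least singular value to treat small errors. Uniform bounds of this type can also be derived from symmetrization, contraction and Gaussian concentration [6]. These approaches leave the passage from one $z$ to all $z$ to general theorems on random processes. Here that passage is a paragraph of linear algebra.

Our ingredients have precedents. Lemma 3 is a form of the classical fact that a subspace is generated, without cancellation, by its vectors of minimal support [9]; see [11] for the related problem of computing the tolerable number of errors for a given matrix. The closest probabilistic argument we know is that of Plan and Vershynin [8, Section 5]. In one-bit compressed sensing, they use the fact that a vertex of a linear program is determined by a few rows and is independent of the others. The same principle underlies sample compression [7]. The pricing step is the standard variational bound for a sum of largest entries, familiar from conditional value-at-risk [10]. Our contribution is to observe that these ideas together give the sharp threshold and the Euclidean error bound with no further machinery.

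## 2. NOTATION AND PRELIMINARIES

As in [3], $|y|$ is the $\ell_1$ norm, $\|y\|$ is the $\ell_2$ norm, and $|y|_T=\sum_{i\in T}|y_i|$. A vector $e\in\mathbb R^m$ is *$(\rho,\alpha)$-small* if there is a set $T\subseteq[m]$ with $|T|\le\rho m$ such that $|e_i|\le\alpha$ for all $i\notin T$.

Throughout, $g$ is an $N(0,1)$ variable, and $A$ is an $m\times n$ matrix, $m\ge n\ge 1$, with independent $N(0,1)$ entries and rows $a_1,\dots,a_m$. Almost surely any $n$ rows are linearly independent, and we take this for granted.

### 2.1 LP Decoding

Given $Ax+e$, the decoder returns any $x'\in\mathbb R^n$ that minimizes $|Ax'-(Ax+e)|$. The error $e$ may depend on both $A$ and $x$.

### 2.2 The threshold

We have $E[|g|\,\mathbf 1_{|g|>\tau}]=\sqrt{2/\pi}\,e^{-\tau^2/2}$ for $\tau\ge0$. So the point $t=\sqrt{2\ln 2}=1.177\ldots$ splits $E|g|$ in half:

$$E[|g|\,\mathbf 1_{|g|>t}]=E[|g|\,\mathbf 1_{|g|\le t}].\tag{1}$$

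The constant of [3] is $\rho^*=\Pr[|g|>t]=0.239\ldots$

## 3. LP DECODING: GAUSSIAN ENSEMBLE

**Theorem 1.** *Let $0\le\rho<\rho^*$, put $\varepsilon=\rho^*-\rho$, and suppose that $m\ge 32\,\varepsilon^{-2}\ln(4/\varepsilon)\,n$. With probability at least $1-\exp(-\varepsilon^2m/8)$, the following holds simultaneously for all $x$, all $\alpha\ge0$ and all $(\rho,\alpha)$-small $e$. Every output $x'$ of the decoder on $Ax+e$ satisfies*

$$\|x'-x\|\le 2\alpha/\varepsilon .$$

This is Theorem 1 of [3], with $c_1=32\varepsilon^{-2}\ln(4/\varepsilon)$, $c_2=\varepsilon^2/8$ and $c_3=2/\varepsilon$, and with no requirement that $n$ be large. Taking $\alpha=0$ gives exact recovery.

As in [3], the aim is to show that every nonzero codeword has noticeably more mass outside the corrupted set than inside it:

$$2|Az|_T+\varepsilon m\|z\|\le|Az|\qquad\text{for all } z\in\mathbb R^n \text{ and all } T \text{ with } |T|\le\rho m.\tag{2}$$

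We first treat a single codeword, then reduce (2) to finitely many directions, and finally take a union bound.

### 3.1 Concentration for a single point

**Lemma 2.** *Let $y\in\mathbb R^m$ have $k\ge(1-\varepsilon/2)m$ independent $N(0,1)$ entries, the other entries being zero. With probability at least $1-\exp(-\varepsilon^2m/4)$, every $T$ with $|T|\le\rho m$ satisfies $2|y|_T+\varepsilon m\le|y|$.*

PROOF. Let $f(u)=\min(|u|,\,2t-|u|)$ and $F=\sum_i f(y_i)$. Bounding $f(y_i)$ by $2t-|y_i|$ on $T$ and by $|y_i|$ elsewhere gives, for every $T$ with $|T|\le\rho m$,

$$|y|-2|y|_T\ \ge\ F-2t\rho m .$$

We have $f(0)=0$, and $Ef(g)=2t\rho^*$ by (1). The right-hand side therefore has mean

$$2t(\rho^*k-\rho m)\ \ge\ 2t(1-\rho^*/2)\,\varepsilon m\ \ge\ 2\varepsilon m .$$

So it suffices to bound $\Pr[F\le EF-\varepsilon m]$. Let $g'$ be an independent copy of $g$. By Jensen's inequality, symmetry, and the fact that $f$ is 1-Lipschitz,

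$$Ee^{\lambda(Ef(g)-f(g))}\le Ee^{\lambda(f(g')-f(g))}=E\cosh\big(\lambda(f(g')-f(g))\big)\le E\cosh\big(\lambda(g'-g)\big)=e^{\lambda^2}.$$

By independence and Markov's inequality, $\Pr[F\le EF-\varepsilon m]\le\exp(\lambda^2m-\lambda\varepsilon m)$ for $\lambda>0$. Take $\lambda=\varepsilon/2$. □

### 3.2 The vertex argument

For each $I\subseteq[m]$ of size $n-1$, exactly two unit vectors $\pm v_I$ are orthogonal to the rows $a_i$, $i\in I$. They depend on those rows alone. Let $V$ be the set of all these vectors.

**Lemma 3.** *Let $N:\mathbb R^n\to\mathbb R$ be convex, with $N(\lambda z)=\lambda N(z)$ for $\lambda\ge0$. If $N(v)\le|Av|$ for all $v\in V$, then $N(z)\le|Az|$ for all $z$. The same holds with strict inequalities, for $z\ne0$.*

PROOF. Since $A$ is injective, $P=\{z:|Az|\le1\}$ is a bounded polytope with $0$ in its interior. Let $w$ be a vertex of $P$, and let $Z=\{i:a_iw=0\}$. If $|Z|\le n-2$, then some $u\neq0$ solves the at most $n-1$ linear equations

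$$a_iu=0\quad(i\in Z),\qquad\sum_{i\notin Z}\operatorname{sgn}(a_iw)\,a_iu=0 .$$

For small $\eta>0$ we then have $|A(w\pm\eta u)|=|Aw|$. This makes $w$ the midpoint of two other points of $P$, which is impossible. Hence $|Z|\ge n-1$, and $w$ is a positive multiple of a vector in $V$.

It follows that $N\le1$ at every vertex, and so on all of $P$ by convexity. For $z\neq0$, apply this to $z/|Az|$. The strict case is identical. □

### 3.3 Putting it together

PROOF OF THEOREM 1. Fix $I$ and condition on the rows it indexes. Then $v_I$ is a fixed unit vector, so $Av_I$ consists of $n-1\le\varepsilon m/2$ zeros and $m-n+1$ independent $N(0,1)$ entries. By Lemma 2, inequality (2) holds for $z=\pm v_I$ and all admissible $T$, except with probability $\exp(-\varepsilon^2m/4)$.

To count the sets $I$, put $p=\varepsilon^2/16$. The hypothesis on $m$ says that $p^{-n}\le e^{pm}$, so

$$\binom m{n-1}\le p^{-n}(1+p)^m\le e^{2pm}=\exp(\varepsilon^2m/8).$$

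Thus, with probability at least $1-\exp(-\varepsilon^2m/8)$, inequality (2) holds for all $z\in V$. Lemma 3, applied for each $T$ to $N(z)=2|Az|_T+\varepsilon m\|z\|$, extends it to all $z\in\mathbb R^n$.

The last step is the usual one [3, 5]. Let $z=x'-x$ and $|T|\le\rho m$. By the optimality of $x'$ and the triangle inequality,

$$|e|\ \ge\ |Az-e|\ \ge\ \big(|e|_T-|Az|_T\big)+\big(|Az|_{T^c}-|e|_{T^c}\big).$$

Rearranging and using (2),

$$\varepsilon m\,\|x'-x\|\ \le\ |Az|-2|Az|_T\ \le\ 2|e|_{T^c}.\tag{3}$$

If $e$ is $(\rho,\alpha)$-small, we can choose $T$ so that $|e|_{T^c}\le\alpha m$. □

Inequality (3) is the average-error bound mentioned in the introduction.

### 3.4 Lower Bounds for Privacy

The privacy consequence follows as in [3]. Suppose that $x\in\{0,1\}^n$, and round each entry of $x'$ to the nearer of $0$ and $1$. Each wrong bit contributes at least $1/4$ to $\|x'-x\|^2$.

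**Corollary 4.** *On the event of Theorem 1, if all but $\rho m$ of the queries $a_ix$ are answered to within $\alpha$, then decoding and rounding recover all but $(4\alpha/\varepsilon)^2$ bits of $x$.*

### 3.5 Failure beyond $\rho^*$

From now on $\rho^*<\rho\le1$, and constants may depend on $\rho$. Fix $\tau\in(0,t)$ with $\Pr[|g|>\tau]<\rho$. By (1),

$$\mu_+:=E[|g|\,\mathbf 1_{|g|>\tau}]\ >\ \mu_-:=E[|g|\,\mathbf 1_{|g|\le\tau}].$$

We use the Chernoff bound in the following form. For each $\delta>0$ there is a $c>0$ such that, if $X_1,\dots,X_k$ are independent, $k\le m$, and $|X_i|\le1+|g_i|$ for some $N(0,1)$ variables $g_i$, then

$$\Pr\Big[\sum_i(X_i-EX_i)\ge\delta m\Big]\le e^{-cm},\tag{4}$$

and likewise for the lower tail. Indeed, $e^u\le1+u+u^2e^{|u|}$ gives $Ee^{\lambda(X_i-EX_i)}\le e^{K\lambda^2}$ for $|\lambda|\le1$ and an absolute constant $K$, and Markov's inequality applies.

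**Theorem 5.** *There is a $c>0$ such that, for all $m\ge n$, the following holds with probability at least $1-2e^{-cm}$. For every $x$ and every $R>0$, there is a $(\rho,0)$-small error for which every output of the decoder is at distance at least $R$ from $x$.*

PROOF. Fix any unit vector $z$ and let $T=\{i:|a_iz|>\tau\}$. Both $|T|$ and $|Az|_T-|Az|_{T^c}$ are sums of $m$ independent terms, whose means are $\Pr[|g|>\tau]<\rho$ and $\mu_+-\mu_->0$ respectively. By (4), with the stated probability $|T|\le\rho m$ and $|Az|_T>|Az|_{T^c}$.

Let $e$ equal $Az$ on $T$ and zero elsewhere. The decoder's objective is $|Az|_T$ at $x$ and only $|Az|_{T^c}$ at $x+z$. So the set of minimizers, which is closed, has positive distance from $x$. Scaling $e$ scales this distance by the same factor. □

## 4. LP DECODING: PRESCRIBED OUTPUTS

Theorems 1 and 5 establish the sharp threshold. Section 3.7 of [3] also asserts that the adversary can choose the decoder's output. The argument given there treats one fixed difference $x'-x$ and shows, as above, that $x'$ scores better than $x$. Lemma 3 yields the full assertion.

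**Theorem 6.** *For $\rho^*<\rho\le 1$ there are $C,c>0$ such that, whenever $m\ge Cn$, the following holds with probability at least $1-e^{-cm}$. For all $x,x'\in\mathbb R^n$ there is a $(\rho,0)$-small $e$ such that $x'$ is the unique output of the decoder on $Ax+e$.*

PROOF. Define $H(a,b)=|b|$ if $|a|>\tau$, and $H(a,b)=-\operatorname{sgn}(a)\,b$ otherwise. Let $g,h$ be jointly Gaussian $N(0,1)$ variables with correlation $r$. The quantity $M=E[|h|\,\mathbf 1_{|g|>\tau}]$ is positive, and it is at least $|r|\mu_+$ because $E[h\mid g]=rg$. Hence

$$EH(g,h)=M-r\mu_->0 .$$

This mean is continuous in $r\in[-1,1]$, so it is always at least $6\delta$ for some $\delta>0$. Take $C\ge\max(4,1/\delta)$.

For $v=\pm v_I$ and $u=\pm v_J$, put $T(v)=\{i:|a_iv|>\tau\}$ and consider the three events

$$|T(v)|\le\rho m,\qquad |Au|_I\le2\delta m,\qquad\sum_{i\notin I}H(a_iv,a_iu)>2\delta m.\tag{5}$$

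By (4), each fails with probability at most $e^{-c'm}$, for some constant $c'>0$:

- For the first, condition on the rows in $I$. These contribute nothing to $T(v)$, and each other row contributes independently with probability $\Pr[|g|>\tau]<\rho$.
- For the second, condition on the rows in $J$. Then $|Au|_I$ is a sum of fewer than $n\le\delta m$ independent copies of $|g|$, and $E|g|<1$.
- For the third, condition on the rows in $I\cup J$. The terms with $i\in J$ vanish. At least $m/2$ independent terms remain, each with mean at least $6\delta$ and absolute value at most $|a_iu|$.

There are at most $4\binom m{n-1}^2\le4(em/n)^{2n}$ pairs $(v,u)$. So for $C$ large enough, (5) holds for all pairs with probability at least $1-e^{-c'm/2}$. Assume that it does.

Let $z=x'-x$. If $z=0$, take $e=0$. Otherwise choose signs $s_i\in\{\pm1\}$ with $\sum_is_ia_iz=|Az|$. By the strict form of Lemma 3, applied to the linear function $N(w)=\sum_is_ia_iw$, some $v=\pm v_I$ must have $\sum_is_ia_iv\ge|Av|$. Since $a_iv\ne0$ for $i\notin I$, this forces $s_i=\operatorname{sgn}(a_iv)$ for all $i\notin I$.

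Put $T=T(v)$, and let $e$ equal $Az$ on $T$ and zero elsewhere. The decoder's objective at $x'$ is $|Az|_{T^c}$. At $x'-u$ it is

$$|Au|_T+|A(z-u)|_{T^c}\ \ge\ |Az|_{T^c}+D(u),\qquad\text{where}\quad D(u)=|Au|_T-\sum_{i\notin T}s_ia_iu .$$

It remains to show that $D(u)>0$ for all $u\ne0$. For $u\in V$, (5) gives

$$D(u)\ \ge\ \sum_{i\notin I}H(a_iv,a_iu)-|Au|_I\ >\ 0 .$$

The function $|Au|-D(u)=\sum_{i\notin T}(|a_iu|+s_ia_iu)$ is convex and positively homogeneous. The strict form of Lemma 3 therefore extends $D(u)>0$ to all $u\ne0$. □

## 5. CONCLUSIONS

The recovery theorem rests on the identity $E\min(|g|,2t-|g|)=2t\rho^*$ and on the fact that a convex function on a polytope is largest at a vertex. A net is independent of $A$ but only approximates the sphere. The set $V$ loses nothing, and each of its elements depends on just $n-1$ rows.

We have treated the Gaussian threshold only, and have not revisited the results of [3] on $\pm1$ matrices or inefficient attacks. The factor $\log(1/\varepsilon)$ in our bound on $m/n$ comes from the union bound over $V$. It would be interesting to remove it by an equally elementary argument.
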